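# Worst-Case Average Delay at Unmanaged Intersections with Zero Same-Lane Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** An earlier analysis of a two-lane unmanaged intersection with zero same-lane gap found that, under a flexible passing order, no vehicle introduces more delay than the gap $\Delta_d$ between conflicting vehicles. That finding rests on a simplified count of delay. This paper determines what deterministic policies can guarantee in the same model, for all arrival sequences, when every delayed vehicle is counted. Without knowledge of future arrivals, the best guarantee on the average delay at two lanes is exactly $\Delta_d/\ln 2$. This is also the best almost sure bound on the delay introduced by a vehicle in Poisson traffic, at any positive flow rates. We find the exact guarantee for all perfect conflict graphs, and locate it within $0.6\Delta_d$ for every conflict graph. If arrivals are known a time $h$ ahead, the guarantee approaches its clairvoyant value at rate $\Theta(h^{-2})$ for two lanes, and $\Theta(h^{-1})$ for any larger fixed number of mutually conflicting lanes.

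## I. Introduction

Vehicles at an unmanaged intersection settle their passing times among themselves. The designer of their policy needs to know how much delay a given policy causes, and how much delay no policy can avoid.

Liu and Kochenderfer [1], [2] addressed the first question for two lanes with Poisson arrivals. Conflicting vehicles keep a temporal gap $\Delta_d$, and the explicit distributions are derived for a same-lane gap $\Delta_s=0$. Delay under the first-in-first-out (FIFO) policy diverges in dense traffic. For the flexible order (FO) policy, they obtain a distribution of delay supported on $[0,\Delta_d]$ at every density [1, Cor. 8]. The derivation assumes that a new vehicle affects only the last vehicle of the other lane. Without that assumption the bound fails (Remark 1), and it is natural to ask which bound of this kind any policy can deliver.

Other analyses with random arrivals concern particular rules, from Tanner's narrow-road model [3] to polling policies [4], [5]. Cheng et al. [6] also give a lower bound for all policies, which discards the cost of switching lanes. Deliberate waiting is known to help in polling systems [7].

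For arbitrary arrivals, maximum delay has been studied online [8] and offline [9]. The closest work on lookahead is by Christou et al. [10]. For one queue with unbounded batches and lookahead $h$, they place the competitive ratio between $1+\Omega(h^{-2})$ and $1+O(h^{-1})$. These results do not determine the best absolute guarantee on average delay. The only earlier bounds we know for two lanes are elementary: a fixed cycle guarantees $2\Delta_d$, and dense uniform traffic rules out less than $\Delta_d$.

With $\Delta_s=0$ throughout, this paper contributes the following.

1. A lower bound of $\Delta_d/\ln\frac{\chi_f}{\chi_f-1}$ for deterministic policies without preview, where $\chi_f$ is the fractional chromatic number of the conflict graph. An explicit policy attains it whenever $\chi_f$ equals the chromatic number. The same bound limits the support of the delay distribution in Poisson traffic.
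2. Bounds of matching order on the value of preview, for each fixed graph whose clique and chromatic numbers agree.
3. An analysis of the roles of road topology, passing order and fairness. In particular, at two lanes without preview, every guarantee below $2\Delta_d$ requires unbounded individual delays.

Section II sets up the model, Section III derives the guarantees, Section IV examines the factors that affect them, and Section V concludes.

## II. Traffic Model

This section follows the model of [1]. The nodes of the conflict graph $\mathcal G$ are the incoming lanes, and $\mathcal G$ has at least one link. Time is scaled so that $\Delta_d=1$.

### A. Schedules and Policies

An arrival sequence is a finite list of vehicles with lanes $s_j$ and desired passing times $0\le t_1^o\le t_2^o\le\cdots$. Vehicle $j$ is said to arrive at $t_j^o$. A schedule assigns passing times $\bar t_j\ge t_j^o$ such that
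$$|\bar t_i-\bar t_j|\ge1\quad\text{whenever }(s_i,s_j)\in\mathcal G. \tag{1}$$

A *policy* maps each arrival sequence to a schedule. It has *preview* $h$ if, for every $t$, the passings up to time $t$ are determined by the vehicles with $t_j^o\le t+h$. FIFO and FO have no preview ($h=0$). The case $h=\infty$ is unrestricted. A policy with finite preview also acts on infinite sequences such as Poisson traffic.

### B. Measures of Delay

Let $\bar t_j^{(n)}$ be the passing time of vehicle $j$ when the policy is applied to the first $n$ vehicles. The total delay and the delay introduced by vehicle $n$ are
$$D_n=\sum_{j\le n}\big(\bar t_j^{(n)}-t_j^o\big),\qquad d_n=D_n-D_{n-1}. \tag{2}$$
This is the exact definition in [1, Eq. (10)].

A policy *guarantees* $c$ if $D_n\le cn$ for every arrival sequence. The infimum of the guarantees of policies with preview $h$ is denoted $C_h(\mathcal G)$.

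**Remark 1 (FO Has No Guarantee).** Let one vehicle arrive in lane 1 at time $0$, let $m$ arrive in lane 2 at time $1/4$, and let $m$ more arrive in lane 1 at times $1/2,1,\dots,m/2$. Under FO, each of the last $m$ vehicles passes at once and postpones all of lane 2 by $1/2$. It introduces delay $m/2$, whereas the simplified formula [1, Eq. (11)] records $1/2$. Hence both $d_n$ and $D_n/n$ are unbounded. The example survives small perturbations, so such patterns have positive probability in Poisson traffic.

### C. Parameters of the Conflict Graph

A set of lanes is *independent* if no two of them conflict. The fractional chromatic number $\chi_f$ is the largest total of lane weights $w_k\ge0$ under which every independent set weighs at most $1$ [11]. The clique number $\omega$ and chromatic number $\chi$ satisfy $2\le\omega\le\chi_f\le\chi$. All three agree for perfect graphs, which include bipartite and complete graphs.

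For $x\ge2$, define
$$L(x)=\frac1{\ln\frac{x}{x-1}}.$$
This is the logarithmic mean of $x-1$ and $x$. Therefore $x-0.6<\sqrt{x(x-1)}\le L(x)<x$.

## III. Optimal Guarantee on Delay

This section introduces a policy, bounds $C_0$ from both sides, and then treats preview.

### A. The Balanced Release Policy

The balanced release (BR) policy weighs accumulated waiting against the number of vehicles that can pass. Acting on accumulated waiting is an idea from online acknowledgment [12]. Here the threshold depends on the queues.

Partition the lanes into $\chi$ independent classes, and let $c=L(\chi)$. A *release* lets all waiting vehicles of one class pass at one instant. Let $s$ be the time of the last release and $\ell$ its class. Initially $s=-1$ and $\ell$ is arbitrary. Until the next release, let $Q_k(t)$ be the queue of class $k$, including arrivals at $t$, and define
$$A(t)=\int_s^t\sum_kQ_k(u)\,du,\qquad B(t)=\begin{cases}Q_\ell(t),&t<s+1,\\ \max_kQ_k(t),&t\ge s+1.\end{cases}$$

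A time $t>s$ is *affordable* if $B(t)>0$ and $A(t)\le cB(t)$. There are two versions of the policy.

1. *Eager BR* releases at the first affordable time.
2. *Lazy BR* releases at the first affordable time with $A(t)=cB(t)$.

Both release class $\ell$ if $t<s+1$, and a longest queue otherwise. Hence they satisfy (1) and need no preview.

The *fractional* variant uses $c=\chi_f$. It sets $B(t)=0$ for $t<s+1$. Afterward, $B(t)$ is the largest total queue of an independent set, and such a set is released, as in max-weight scheduling [13].

### B. Case 1: Delay without Preview

**Proposition 1 (Guarantee under BR).** *Eager and lazy BR guarantee $c=L(\chi)$, and their fractional variants guarantee $c=\chi_f$. Under the lazy versions, $d_n=c$ for every $n$.*

*Proof.* We first show that an affordable time exists while any vehicle remains. If nobody waits during $(s,s+1)$, the next arrival time is affordable.

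Otherwise $B(s+1)>0$. Suppose that no time in $(s,s+1)$ is affordable. Then $Q_\ell\le A/c$ on this interval, and each other queue is at most $B(s+1)$. Hence
$$A'(t)\le(\chi-1)B(s+1)+A(t)/c.$$
Since $A(s)=0$ and $e^{1/c}=\chi/(\chi-1)$, integration gives
$$A(s+1)\le c(\chi-1)(e^{1/c}-1)B(s+1)=cB(s+1). \tag{3}$$
Thus $s+1$ is affordable. In the fractional variant, the definition of $\chi_f$ gives directly $A(s+1)\le\sum_kQ_k(s+1)\le\chi_fB(s+1)$.

The function $B$ is a nondecreasing, right-continuous step function that vanishes just after $s$. The function $A$ is continuous and nondecreasing. So there is a first affordable time. From then on, $cB-A$ jumps only upward and tends to $-\infty$, so it has a first zero. Both versions are therefore well defined.

Summing $A\le cB$ over the releases gives $D_n\le cn$. For the lazy versions this is an equality for every $n$, so $d_n=c$. ∎

The lower bound refills each lane after every passing, along the exponential curve that makes (3) tight. Serving that lane again early then costs as much as making it wait. The next lemma does this in discrete slots $((m-1)/N,m/N]$, $m=1,\dots,S$.

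**Lemma 2 (Forced Waiting).** *Let $0<c<L(\chi_f)$ and $R\ge0$. There are integers $N,S$ and a rule that chooses the number of arrivals in each lane and slot, from a finite set, using only the passings in earlier slots. Under this rule, the $n\ge1$ arriving vehicles accumulate waiting time*
$$W>cn+R$$
*by time $S/N$. This holds for every schedule, wherever the arrivals fall within their slots, and even if other vehicles are present.*

*Proof.* Let $x=\chi_f$, and take weights $w_k$ attaining it. Put
$$r=\Big(\frac x{x-1}\Big)^{1/N},\qquad f(j)=(x-1)\big(r^{\min\{j,N\}}-1\big).$$
Then $f(0)=0$, and $f(j)=1$ for $j\ge N$. Summing a geometric series gives, for every integer $g\ge1$,
$$\sum_{j=0}^{g-1}f(j)=\frac{f(g)}{r-1}+g-x\min\{g,N\}. \tag{4}$$

Call a slot *active* for lane $k$ if it contains a passing in that lane. Declare slots $0$ and $S$ active for all lanes. The *age* of a lane in slot $m$ is $m$ minus the index of its last earlier active slot. If lane $k$ has age $a$, the rule sends it
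$$\big\lceil Mw_k\,(f(a)-f(a-1))\big\rceil$$
vehicles. Choose $M$ so large that rounding increases each of these finitely many values by a factor of at most $1+1/N$.

Below, $\sum_g$ runs over the differences $g$ between consecutive active slots of lane $k$. Thus $\sum_gg=S$, and
$$n\le(1+1/N)\,M\sum_kw_k\sum_gf(g). \tag{5}$$

Within a gap of length $g$, a vehicle sent at age $a$ waits at least $(g-a-1)/N$. Also, $\sum_{a=1}^g(f(a)-f(a-1))(g-a)=\sum_{j<g}f(j)$. Therefore
$$W+\frac nN\ge\frac MN\sum_kw_k\sum_g\sum_{j<g}f(j). \tag{6}$$

The sum $\sum_g\min\{g,N\}$ counts the slots in which lane $k$ has age at most $N$. In a slot $m>N$, all such lanes have a passing in the same half-open interval of length $1$. They are independent by (1), so they weigh at most $1$. Hence
$$\sum_kw_k\sum_g\min\{g,N\}\le S+xN. \tag{7}$$

Substitute (4), (5) and (7) into (6). The terms containing $S$ cancel, leaving
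$$W\ge\gamma n-Mx^2,\qquad\gamma=\frac1{(N+1)(r-1)}-\frac1N.$$
As $N\to\infty$, $\gamma\to L(x)$. Fix $N$ with $\gamma>c$.

Suppose that $W\le cn+R$. Then $n\le(R+Mx^2)/(\gamma-c)$, so $n$ and $W$ are bounded independently of $S$. However, in a lane with $w_k>0$, every gap contains a vehicle sent at age $1$, which waits at least $(g-2)/N$. This gives $S\le NW+2n$, a contradiction for large $S$. ∎

**Proposition 3 (Optimal Guarantee without Preview).** *For every conflict graph,*
$$L(\chi_f)\le C_0(\mathcal G)\le\min\{L(\chi),\chi_f\}. \tag{8}$$
*In particular, $\chi_f-0.6<C_0(\mathcal G)\le\chi_f$. If $\chi_f=\chi$, then $C_0(\mathcal G)=L(\chi)$. For two lanes, $C_0=1/\ln2$.*

*Proof.* The upper bound is Proposition 1. Without preview, the passings before a slot do not depend on arrivals in that slot or later. The rule of Lemma 2 can therefore be run against the policy slot by slot. For any $c<L(\chi_f)$, it produces a sequence with $D_n\ge W>cn$. ∎

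Since $R$ is arbitrary in Lemma 2, allowing an additive constant in the guarantee does not lower the bound.

We now return to Poisson traffic. In the next statement the policy may be randomized and may have operated before time $0$. Its past and its random choices are independent of later arrivals. The vehicles waiting at time $0$ have finite total projected delay, and $d_1,d_2,\dots$ refer to the later arrivals.

**Corollary 4 (Support of the Vehicle Delay).** *Let the lanes have independent Poisson arrivals with any positive rates. For every policy without preview and every $0<c<L(\chi_f)$, there is an $i$ with $\Pr(d_i>c)>0$. Hence, in a stationary regime where all $d_i$ have distribution function $P_d$,*
$$P_d(c)<1.$$
*If $\chi_f=\chi$, lazy BR shows that the threshold $L(\chi_f)$ is exact.*

*Proof.* Let $R_0$ be the remaining waiting time projected for the vehicles present at time $0$. Choose $R$ with $\Pr(R_0\le R)>0$, and apply Lemma 2.

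The rule uses finitely many vectors of counts. So, given the past, the Poisson counts in a slot obey it with probability at least some $p>0$. With probability at least $p^S\Pr(R_0\le R)$, they obey it in all slots and $R_0\le R$. On this event,
$$d_1+\dots+d_n\ge W-R_0>cn,$$
so some $d_i$ exceeds $c$. The last claim follows from Proposition 1. ∎

Under the exact count (2), therefore, no policy without preview has the stationary distribution of [1, Cor. 8]. At two lanes, the smallest possible right endpoint of the support is $\Delta_d/\ln2\approx1.443\Delta_d$.

### C. Case 2: Delay with Preview

This subsection assumes $\omega=\chi=q$. It suffices to treat $q$ mutually conflicting lanes: merge each color class for upper bounds, and load only a clique for lower bounds.

The policy below is a cycle whose phase drifts slowly, so that a random drift makes the phase uniform beyond the preview horizon. The randomness is then removed by the method of conditional expectations, in the spirit of [14]. Random shifts are also used for lookahead in [10].

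**Proposition 5 (Upper Bound with Preview).** *If $\omega=\chi=q$ and $h\ge8q+1$, there is a policy with preview $h$ that guarantees*
$$c=\frac q2+\frac{4q(q-2)}{h-1}+\frac{72q^2}{(h-1)^2}.$$
*It delays no vehicle by more than $2q$.*

*Proof.* Let $b=(h-1)/2$, and take parameters $U_{-1},U_0,\ldots\in[0,q)$. On $[jb,(j+1)b]$, let $\xi$ be the symmetric triangular function of area $U_j$. Then $0\le\xi\le2q/b\le1/2$, and $\xi$ has Lipschitz constant at most $4q/b^2$. For $t\ge-b$ and integers $m\ge -b$, define
$$\varphi(t)=t-\int_{-b}^t\xi(u)\,du,\qquad a_m=\varphi^{-1}(m).$$

Since $\varphi'\le1$, we have $a_{m+1}-a_m\ge1$. Open lane $m\bmod q$ on $[a_m,a_{m+1}-1]$, and let each vehicle pass as soon as its lane is open. This schedule satisfies (1).

A vehicle arriving in lane $k$ at time $t$ uses the first $m\equiv k\pmod q$ with $m\ge\varphi(t+1)-1$. Put $y=\int_t^{t+1}\xi$ and $z=m-\varphi(t)$, so that $z\in[-y,q-y)$. Let $\xi_-$ and $\xi_+$ be the minimum and maximum of $\xi$ on $[t,t+2q]$. The vehicle's delay is at most $\max\{z,0\}/(1-\xi_+)\le2q$.

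Suppose that $t\ge(j+1)b$ and that $U_j$ is uniform, with the other parameters fixed. Then $U_j$ shifts $\varphi(t)$ without changing $y$ or $\xi_\pm$, so $z$ is uniform on $[-y,q-y)$. Since $y\ge\xi_-$, the expected delay is at most
$$\begin{aligned}\frac{(q-\xi_-)^2}{2q(1-\xi_+)}&=\frac q2+\frac{\frac{q-2}2\xi_++(\xi_+-\xi_-)+\frac{\xi_-^2}{2q}}{1-\xi_+}\\&\le\frac q2+\frac{2q(q-2)}b+\frac{18q^2}{b^2}=c.\end{aligned} \tag{9}$$

Now choose the parameters in order, regarding the unchosen ones as independent and uniform. For $j\ge-1$, let $V_j$ be the set of vehicles arriving by time $(j+2)b$, and put $V_{-2}=\emptyset$. We maintain that, once $U_j$ is chosen, the expected total delay of $V_j$ is at most $c|V_j|$.

Before $U_j$ is chosen, this bound holds by induction for $V_{j-1}$ and by (9) for the rest of $V_j$. Some value of $U_j$ therefore preserves it. For large $j$, the chosen parameters determine all delays, and $D_n\le cn$.

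The passings up to time $t$ depend only on those $U_j$ with $jb<t+1$. These depend only on arrivals up to $t+1+2b=t+h$. ∎

The lower bound rests on a dichotomy. An irregular cycle wastes time in uniform traffic. A regular cycle is predictable, so a platoon can be aimed just after its lane closes.

**Proposition 6 (Lower Bound with Preview).** *Let $\omega=\chi=q$, $0\le h<\infty$ and $H=\lceil h\rceil+6q$. Put $\delta=1/(32H)$ if $q=2$, and $\delta=1/8$ if $q\ge3$. Then*
$$C_h(\mathcal G)\ge\frac q2+\frac\delta{8qH}.$$

*Proof.* Divide $[0,T]$, with $T=EH$, into $E$ epochs of length $H$. Each lane receives a background vehicle at every multiple of $1/M$ in $(0,T]$. Each epoch also receives one platoon of $M\delta/q$ vehicles, where $M$ makes this an integer.

*Background delay.* A *run* is a maximal sequence of consecutive passings in $[0,T]$ from one lane. Let the runs start at $a_1<\dots<a_\rho$. Run $r$ has *span* $[a_r,a_{r+1})$ and *green interval* $[a_r,a_{r+1}-1]$. For the last run, both are $[a_\rho,T]$. By (1), the green interval contains all passings of the run.

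The *red intervals* of a lane are the components of $[0,T]$ outside its green intervals. Let $\Gamma$ be the total green length. Over all lanes, the red lengths $R$ sum to $qT-\Gamma$. There are at most $\rho+q\le T+1-\Gamma+q$ of them. Expanding $(R-q)^2$ gives
$$\frac12\sum R^2\ge\frac{q^2T}2+Z-q^3,\qquad Z=\frac12\sum(R-q)^2+\frac{q(q-2)}2\Gamma.$$

A vehicle arriving in a red interval waits at least until its end. The background vehicles in that interval thus wait at least $MR^2/2-2R$ in total. Hence the total background delay is at least
$$M\Big(\frac{q^2T}2+Z-q^3\Big)-2qT. \tag{10}$$
Spread each contribution to $Z$ uniformly over its red or green interval, and let $Z_j$ be the part in epoch $j$.

*Placement of the platoons.* The *core* of an epoch is what remains after removing length $2q$ from each end. Let $t_0$ be its left endpoint. Let the latest run starting by $t_0$ have lane $k$ and starting time $a$; choose these arbitrarily if there is no such run. Send the platoon to lane $k$ at the time
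$$t_1\in(t_0+h,\,t_0+h+q]\quad\text{with}\quad t_1\equiv a+\tfrac12\pmod q.$$
Neither this platoon nor later ones affect the passings up to $t_0$, so the sequence is well defined. Also, $[t_1,t_1+q]$ lies in the core.

*If $Z_j<\delta$, each vehicle of the platoon waits at least $q-1/2$.* A red interval of length $R\ge2q$ that meets the core overlaps the epoch in length at least $2q$. Its density $(R-q)^2/(2R)$ is at least $q/4$, which contradicts $Z_j<\delta$. So every red interval meeting the core lies in the interior of the epoch. Each one satisfies $|R-q|<\sqrt{2\delta}\le1/2$.

Consider the runs whose spans meet the core, the first of which starts at $a$. Each span lies in a red interval of another lane, hence inside the epoch. There are at most $H$ of these runs. Their green lengths $g$ sum to at most $1/4$:

- For $q\ge3$, this follows from $\frac32\sum g\le Z_j<1/8$.
- For $q=2$, each run lies in its own red interval, of length $g+2$. Thus $\sum g^2<2\delta$, and $\sum g\le\sqrt{2\delta H}=1/4$.

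Number these runs from $0$. The green interval of run $i$ then lies in $[a+i,a+i+1/4]$. Suppose runs $i<i'$ are successive runs of lane $k$. The red interval between them meets the core and has length in $[i'-i,\,i'-i+1/4]$. This forces $i'-i=q$. So, within the core, lane $k$ has passings only in $a+q\mathbb Z+[0,1/4]$, which proves the claim.

*Total delay.* Compare the delay with $q/2$ per vehicle, using (10). An epoch with $Z_j<\delta$ contributes an excess of at least $(M\delta/q)(q-1)/2\ge M\delta/4$. Any other epoch contributes at least $M\delta-(M\delta/q)(q/2)=M\delta/2$. Therefore
$$D_n-\frac q2n\ge M\Big(\frac{E\delta}4-q^3\Big)-2qT,\qquad n\le2MEqH.$$
Letting $M$ and then $E$ tend to infinity completes the proof. ∎

**Corollary 7 (Value of Preview).** *Fix a graph with $\omega=\chi=q$. Then $C_\infty(\mathcal G)=q/2$, and as $h\to\infty$,*
$$C_h(\mathcal G)-\frac q2=\begin{cases}\Theta(h^{-2}),&q=2,\\ \Theta(h^{-1}),&q\ge3.\end{cases}$$

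*Proof.* Bound (10) holds for every schedule, so background traffic alone gives $C_\infty\ge q/2$. The rest follows from $C_\infty\le C_h$ and Propositions 5 and 6. ∎

## IV. Analysis

This section relates the guarantee to the road topology, the passing order, fairness, and the mean delay in Poisson traffic.

### A. Delay and Road Topology

Table I lists some values. Without preview, the optimum stays within one gap of the fixed cycle. A long preview nearly halves the guarantee of the fixed cycle.

**Table I.** Guarantees on average delay, in units of $\Delta_d$.

| Intersection | Fixed cycle | $C_0$ | $C_\infty$ |
|---|---|---|---|
| Two lanes, or two crossing two-way roads without turns | 2 | 1.443 | 1 |
| Three mutually conflicting lanes | 3 | 2.466 | 1.5 |
| Four mutually conflicting lanes | 4 | 3.476 | 2 |

Perfect graphs attain the lower end of (8). The next construction shows that the upper end $\chi_f$ cannot be improved either. In particular, $\chi_f$ alone does not determine $C_0$.

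Let $\mu_p$ be the law of a random subset of $\{1,\dots,m\}$ that contains each element independently with probability $p$. A family of sets is *intersecting* if any two members meet. It is *increasing* if it is closed under supersets, in which case its measure is nondecreasing in $p$. We use three published facts.

1. An intersecting family contains at most a fraction $k/m$ of the $k$-element sets when $2k\le m$ [15]. It has $\mu_p$-measure at most $p$ when $p<1/2$ [16].
2. For increasing families $F_i$, the probability of lying in none of them is at least $\prod_i(1-\mu_p(F_i))$ [17].
3. Fix $\beta,\epsilon>0$ and let $m$ be large. For every increasing $F$ with $\mu_{1/2}(F)\ge\beta$, there is a set $J$ with $|J|\le\epsilon m$ and $\mu_{1/2}\{X:X\cup J\in F\}\ge1-\epsilon$ [18].

**Proposition 8 (Tightness of the Fractional Bound).** *For every rational $x>2$,*
$$\sup\{C_0(\mathcal G):\chi_f(\mathcal G)=x\}=x.$$

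*Proof.* The upper bound is (8). For the lower bound, take $m$ large with $m/x$ an integer. The lanes are the subsets of $\{1,\dots,m\}$ of size at least $m/x$, and two lanes conflict when they are disjoint.

The lanes containing a given element are independent, and each lane belongs to at least $m/x$ of these $m$ families. Hence $\chi_f\le x$. Equal weights on the sets of size $m/x$ give $\chi_f\ge x$ by Fact 1.

Fix a rational $p\in(1/x,1/2)$ and $0<\epsilon<p-1/x$. Consider a policy without preview that guarantees $x$; other policies already satisfy the desired lower bound. At time $0$, send $M\mu_p(X)$ vehicles to each lane $X$, where $M$ clears the denominators.

For large $m$ there are at least $M/2$ vehicles, and at least half of them pass by time $2x$. Cover $[0,2x]$ by at most $3x/\epsilon$ intervals of length $\epsilon$. For one of them, say $[u-\epsilon,u]$, the lanes with a passing in it have $\mu_p$-measure at least $\beta=\epsilon/(12x)$. Let $F$ consist of all supersets of these lanes, and take $J$ from Fact 3.

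Call $X$ *good* if $X\setminus J$ is a lane and its complement lies in $F$. For $X\sim\mu_p$ and large $m$, the first condition fails with probability at most $\epsilon$. So does the second, since $X^c\sim\mu_{1-p}$ and $1-p>1/2$.

At time $u+\epsilon$, send $M'\mu_p(X)$ vehicles to lane $X\setminus J$ for each good $X$, where $M'$ is a multiple of $M$. The passings up to $u$ are unchanged. Each new vehicle conflicts with a passing in $[u-\epsilon,u]$, so none passes before $v=u+1-\epsilon$.

Let $F_j$ consist of the sets $X$ such that $X\setminus J$ contains a lane with a passing in $[v+j-1,v+j)$. This family is increasing, and it is intersecting by (1). By Facts 1 and 2, at least $M'((1-p)^j-2\epsilon)$ of the new vehicles pass at time $v+j$ or later. For any integer $I$, it follows that
$$\frac{D_n}n\ge\frac{M'}{M+M'}\Big[(1-2\epsilon)^2+\sum_{j=1}^I\big((1-p)^j-2\epsilon\big)\Big].$$
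Let $M'\to\infty$, $\epsilon\to0$, $I\to\infty$ and $p\downarrow1/x$, in that order. The right side tends to $x$. ∎

### B. Delay, Passing Order and Fairness

The policies in [1] are specified by their passing orders, and that paper leaves the tradeoff between fairness and efficiency open. BR sometimes waits on purpose, and it can hold one vehicle for a long time. Both features are necessary for any improvement on the fixed cycle.

**Proposition 9 (Necessity of Waiting and Unfairness).** *At two lanes, a policy without preview cannot guarantee less than $2$ if either*

*(a) it bounds all individual delays by a constant, or*

*(b) it keeps the order within each lane and passes every vehicle as early as its passing order allows.*

*Proof.* Fix $0<\epsilon<1/2$.

(a) Send one vehicle to lane 1, and divide time into slots of length $\epsilon$. Whenever a slot contains a lane 1 passing, send a platoon to lane 1 at the end of the next slot. Make it at least a fraction $1-\epsilon$ of all vehicles so far. Send one vehicle to lane 2 together with the first platoon, and stop all arrivals when it passes. By (a), this happens at a finite time $u$.

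Let $s\le u-1$ be the last lane 1 passing before $u$. The last platoon arrives in $(s,s+2\epsilon]$ and passes no earlier than $u+1\ge s+2$. The average delay is at least $(1-\epsilon)(2-2\epsilon)$.

(b) A lone lane 1 vehicle at time $0$ passes at once. Send $m$ vehicles to lane 2 at time $\epsilon/2$. Then send single lane 1 vehicles at times $\epsilon,2\epsilon,\dots,m\epsilon$, for as long as each passes on arrival. If all do, the average delay is at least $m^2\epsilon/(2m+1)$, which exceeds $2$ for large $m$.

Otherwise, let the first one to wait arrive at $i\epsilon$, and send an arbitrarily large platoon to lane 1 at $(i+1)\epsilon$. That vehicle is still delayed, so by (b) a lane 2 vehicle precedes it. The lane 2 vehicle passes no earlier than $(i-1)\epsilon+1$. The platoon therefore waits at least $2-2\epsilon$.

In both cases, let $\epsilon\to0$. ∎

A fixed cycle keeps every delay below $2\Delta_d$. So, without preview, raising the limit on individual delay from $2\Delta_d$ to any larger finite value gains nothing in the worst case. Removing the limit lowers the guarantee to $\Delta_d/\ln2$. With a long preview, Proposition 5 provides bounded individual delays and a nearly optimal average together.

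### C. Delay and Poisson Traffic

Lazy BR minimizes the largest introduced delay, but it is wasteful on average. The guarantee on $D_n/n$, by contrast, need not cost anything in Poisson traffic.

**Proposition 10 (Guarantee at No Long-Run Cost).** *Consider two lanes with Poisson arrivals of total rate $\lambda$. Let $\pi$ be a policy without preview under which, almost surely, vehicles pass at long-run rate $\lambda$ and waiting time accumulates at long-run rate $\lambda\bar d$, where $\bar d<1/\ln2$. Then some policy without preview guarantees $1/\ln2$ and almost surely has the same two rates.*

*Proof.* Let $c=1/\ln2$. Define the credit $Y$ as $c$ times the number of vehicles that have passed, minus all waiting accumulated so far. Call the intersection *idle* if nobody waits and nobody has passed in the last time unit.

For $j=1,2,\dots$, run eager BR until the intersection is idle and $Y\ge j$. Then run a fresh copy of $\pi$ until $Y$ falls to $0$.

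When BR takes over, $s$ and $\ell$ refer to the last passing, and $A$ is counted from the takeover. If the takeover is at or after $s+1$, a release is affordable at once. Otherwise (3) holds with a shorter interval of integration. Hence $Y\ge0$ after every passing, which gives $D_n\le cn$.

Under eager BR, the credit does not decrease from one release to the next. Any arrival-free interval of length $4$ leaves the intersection idle, and the next vehicle then adds $c$ to the credit. So every BR stage ends almost surely.

Under $\pi$ alone, the credit grows at rate $\lambda(c-\bar d)>0$, so its infimum $Y_*$ is almost surely finite. The $j$th copy of $\pi$ is abandoned with probability at most $\Pr(Y_*\le-j)$, which tends to $0$. Almost surely, some copy runs forever. ∎

For example, the fixed cycle has $\bar d=\Delta_d$ at every traffic density, so the hypothesis can always be met.

## V. Conclusion

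This paper studied the average delay that deterministic policies can guarantee when the same-lane gap is zero. Without preview, the optimum is $\Delta_d/\ln2$ at two lanes and $\Delta_d/\ln\frac\chi{\chi-1}$ for perfect conflict graphs. For those graphs, the same constant is the best almost sure bound on the delay introduced by a vehicle in Poisson traffic. With preview $h$, their excess over the clairvoyant guarantee has order $h^{-2}$ when $\chi=2$ and $h^{-1}$ for each fixed $\chi\ge3$.

The lower bounds use dense arrival patterns, so Corollary 4 concerns the support of the delay distribution and not the size of its tail. When $\Delta_s>0$, one large platoon rules out every finite guarantee, and an extension would have to limit the arrivals. The exact value of $C_0$ for graphs with $\chi_f<\chi$ and the leading constants in Corollary 7 remain open.

## References

[1] C. Liu and M. J. Kochenderfer, "Analyzing traffic delay at unmanaged intersections," arXiv:1806.02660, 2018.

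[2] C. Liu and M. J. Kochenderfer, "Analytically modeling unmanaged intersections with microscopic vehicle interactions," arXiv:1804.04746, 2018.

[3] J. C. Tanner, "A problem of interference between two queues," *Biometrika*, vol. 40, pp. 58–69, 1953.

[4] D. Miculescu and S. Karaman, "Polling-systems-based autonomous vehicle coordination in traffic intersections with no traffic signals," arXiv:1607.07896, 2016.

[5] R. W. Timmerman and M. A. A. Boon, "Platoon forming algorithms for intelligent street intersections," arXiv:1901.04583, 2019.

[6] X. Cheng, W. Tang, M. Yang, and L. Jin, "Vehicle sequencing at signal-free intersections: Analytical performance guarantees based on PDMP formulation," arXiv:2303.11646, 2023.

[7] F. Aurzada, S. Beck, and M. Scheutzow, "Wait-and-see strategies in polling models," arXiv:1005.5283, 2010.

[8] S. Irani and V. Leung, "Scheduling with conflicts, and applications to traffic signal control," in *ACM-SIAM Symposium on Discrete Algorithms*, 1996.

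[9] J. J. Besa Vial, W. E. Devanny, D. Eppstein, and M. T. Goodrich, "Scheduling autonomous vehicle platoons through an unregulated intersection," arXiv:1609.04512, 2016.

[10] D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla, and S. Shakkottai, "Online batching with lookahead: Adversarial limits and stochastic gains," arXiv:2610.16013, 2026.

[11] E. R. Scheinerman and D. H. Ullman, *Fractional Graph Theory*. Wiley, 1997.

[12] D. R. Dooly, S. A. Goldman, and S. D. Scott, "On-line analysis of the TCP acknowledgment delay problem," *Journal of the ACM*, vol. 48, pp. 243–273, 2001.

[13] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Transactions on Automatic Control*, vol. 37, pp. 1936–1948, 1992.

[14] S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson, "On the power of randomization in on-line algorithms," *Algorithmica*, vol. 11, pp. 2–14, 1994.

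[15] P. Erdős, C. Ko, and R. Rado, "Intersection theorems for systems of finite sets," *Quarterly Journal of Mathematics*, vol. 12, pp. 313–320, 1961.

[16] E. Friedgut, "On the measure of intersecting families, uniqueness and stability," *Combinatorica*, vol. 28, pp. 503–528, 2008.

[17] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proceedings of the Cambridge Philosophical Society*, vol. 56, pp. 13–20, 1960.

[18] J. Kahn, G. Kalai, and N. Linial, "The influence of variables on Boolean functions," in *IEEE Symposium on Foundations of Computer Science*, pp. 68–80, 1988.
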